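\documentclass[a4paper]{article}
\usepackage{a4wide}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,bm,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\tilde{\mathbb{E}}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\vect}[1]{\bm{#1}}
\newcommand{\matr}[1]{\mathbf{#1}}
\newcommand{\T}{\top}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\pn}[1]{\|#1\|_{\sim}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cost}{cost}

\begin{document}

\title{The size of graph-independent semidefinite relaxations\\ that approximate the chromatic number}
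\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study semidefinite lower bounds on the chromatic number in which the feasible set is fixed in advance and the graph only prescribes zero entries. The Szegedy number, Silvestri's projection theta number and their moment strengthenings are of this kind. For fixed $\varepsilon\in(0,1)$, large $n$ and $1\leq g\leq n^{1-\varepsilon}$, we prove that such a bound needs size $2^{\Omega(n/g^{1+\varepsilon})}$ to be within a factor $g$ of the chromatic number on all graphs with $n$ nodes. A linear program of size $n^2 2^{O(n/g)}$ attains this factor, so the trade-off is nearly tight. It is the same for binary matrices, for projection matrices and for every other non-negative block model of a colouring. The proof uses no complexity assumption, no symmetry and no bound on the coefficients.
\end{abstract}

\section{Introduction}

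\subsubsection*{Background}

A colouring of a graph $G$ can be recorded in the binary matrix that marks the pairs of nodes of equal colour. Relaxing this matrix leads to the lower bounds of Lov\'asz \cite{Lovasz} and Szegedy \cite{Szegedy} on the chromatic number $\chi(G)$, and to hierarchies of stronger bounds \cite{GL}. Silvestri \cite{Silvestri} divided each block by its order, which gives a projection matrix, and relaxed the binary eigenvalues instead. His bound never exceeds the Szegedy number. He asked whether the two models can be converted into each other and whether binary entries always give the better relaxations.

All these bounds have the same shape. A convex set of matrices is chosen without looking at the graph, and then the entries on the edges are required to vanish. The question behind any comparison of models is how accurate a bound of this shape and of a given size can be, when the model is chosen as well as possible.

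\subsubsection*{Summary}

We answer this question in the worst case. Let $s(n,g)$ be the least size of a semidefinite program (SDP) of the above shape that is within a factor $g$ of $\chi(G)$ on all graphs with $n$ nodes (Definition~\ref{def:relaxation}). For fixed $\varepsilon\in(0,1)$, large $n$ and $1\leq g\leq n^{1-\varepsilon}$, Theorem~\ref{thm:main} shows
\begin{equation*}
2^{\Omega(n/g^{1+\varepsilon})}\;\leq\; s(n,g)\;\leq\; n^2\,2^{O(n/g)}.
\end{equation*}
Thus every constant factor costs size $2^{\Theta(n)}$, and every bound of size $2^{n^{o(1)}}$ is off by a factor $n^{1-o(1)}$ on some graphs. For fixed $0<\beta<\gamma<1$, Theorem~\ref{thm:two} considers the task of refuting $n^{\beta}$-colourability for all graphs with $\chi(G)\geq n^{\gamma}$. The logarithm of the least size is $n^{1-\gamma}$ up to a factor $O(\log n)$, and the method of moments in binary variables attains this.

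There are two difficulties. First, a relaxation rejects a graph as soon as the sum of the edge entries has a positive minimum, however small. We therefore need a lower bound for certificates with an \emph{arbitrarily small margin}, where no approximation error can be neglected. Second, such a lower bound hides a hard instance among many unused variables. If nodes were attached to variables, most nodes would be wasted, and graph products would amplify this loss along with the gap. We construct graphs whose nodes and intended colourings do not depend on the hidden instance, but whose stable sets are small relative to the \emph{whole} node set.

\subsubsection*{Related Work}

Approximating $\chi(G)$ within $n^{1-\varepsilon}$ is NP-hard \cite{FK,Zuckerman}. Unconditional gaps of this order are known for the theta number \cite{Feige} and for the Lasserre hierarchy \cite{Tulsiani}. Trade-offs between accuracy and running time, with conditional lower bounds, appear in \cite{CLN,BCLNN}. Coutinho and Higino \cite{CH} recently proved a variant of Silvestri's inequality without sign constraints.

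Lower bounds for arbitrary SDPs begin with Lee, Raghavendra and Steurer \cite{LRS}. Exponential bounds have since been obtained for constraint satisfaction and matching problems \cite{KL,OpenAI,BI}. These concern certificates with a prescribed margin. Arbitrarily small margins are the subject of monotone linear programming \cite{OP,Hrubes}, and lower bounds that charge for the bit length of the data are given in \cite{Sheshadri}. We know of no published superpolynomial lower bound in the model studied here.

We use several known ideas. Lemma~\ref{lem:gram} smooths a positive semidefinite factor, in the spirit of \cite{LRS,KL}, and we claim no priority for it. Lemma~\ref{lem:degree} is a metric version of the rank argument of Pitassi and Robere \cite{PR}. Lemma~\ref{lem:flat} adapts the reweighting of Cohen et al.\ \cite{Cohen}, and the voting argument in Section~\ref{sec:vote} follows the rounding of stable lotteries in \cite{JMW}. The constraint systems come from \cite{Grigoriev,Schoenebeck,Tulsiani}. The graphs use the test of Samorodnitsky and Trevisan \cite{ST} with folded Hadamard codes, as in Khot \cite{Khot}, together with the analysis of \cite{HW} and randomized products \cite{BS,FK}.

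\subsubsection*{Organization of the paper}

Section~\ref{sec:prelim} defines the relaxations and gives the upper bounds. Section~\ref{sec:tools} collects three lemmas on the cube, which Section~\ref{sec:margin} uses to bound certificates with arbitrarily small margin. Section~\ref{sec:graphs} constructs the graphs, and Section~\ref{sec:size} proves the main theorems.

\subsection{Notation}

We write $[n]=\{1,\ldots,n\}$ and use bold letters for vectors and matrices. The all-ones vector is $\vect e$, the adjacency matrix of $G$ is $\matr A_G$, and $\alpha(G)$ is the largest size of a stable set. The cone of positive semidefinite matrices of order $s$ is $\mc S^s_+$, and $\|\cdot\|$ is the Euclidean or Frobenius norm.

Expectations are uniform unless stated otherwise, and $\|u\|_2^2=\E u^2$. A scalar or matrix-valued function on $\{\pm1\}^m$ has a unique expansion $u(z)=\sum_{T\subseteq[m]}\hat u(T)z_T$ with $z_T=\prod_{j\in T}z_j$. This defines its degree and the norm $\|u\|_A=\sum_T\|\hat u(T)\|$. Note that $\|u\|_A\leq 2^m\,\E\|u\|$.

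\section{Preliminaries}\label{sec:prelim}

\subsection{Pseudo-expectations and bases}

A \emph{pseudo-expectation of level $\ell$} is a linear functional $\pE$ on the functions of degree at most $2\ell$ on a cube, with $\pE 1=1$ and $\pE p^2\geq0$ whenever $\deg p\leq\ell$. It \emph{annihilates} $f$ if $\deg f\leq\ell$ and $\pE[fp]=0$ for all such $p$. By the Cauchy--Schwarz inequality, this holds for every $0/1$-valued $f$ with $\deg f\leq \ell$ and $\pE f=0$.

For scalar, vector or matrix polynomials of degree at most $\ell$ we use the seminorm $\pn{p}=(\pE\|p\|^2)^{1/2}$. Since $z_T^2=1$, Cauchy--Schwarz gives, for scalar $u$,
\begin{equation}\label{eq:multiplier}
\bigl|\pE[u\|p\|^2]\bigr|\leq\|u\|_A\,\pn{p}^2\qquad\text{if }\deg u+\deg p\leq\ell.
\end{equation}
A matrix polynomial is \emph{$D$-sos} if it is a sum of terms $\vect a(z)\vect a(z)^\T$ with $\deg\vect a\leq D$. Diagonalizing each coefficient and using $1\pm z_T=\frac12(1\pm z_T)^2$ shows that
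\begin{equation}\label{eq:absorb}
\matr H=\matr H^\T,\quad\deg\matr H\leq D,\quad\|\matr H\|_A\leq\theta\qquad\Rightarrow\qquad\matr H+\theta\matr I\text{ is $D$-sos.}
\end{equation}

A finite family of vectors contains a basis of its span of maximal volume. By Cramer's rule, all members of the family have coordinates in $[-1,1]$ in this basis. Applied to the point evaluations on a space $\mc H$ of functions on a finite set, this yields an \emph{interpolation basis} $\vect\gamma=(\gamma_a)_a$ of $\mc H$ and points $x^a$ with
\begin{equation*}
|\gamma_a|\leq1\qquad\text{and}\qquad u=\sum\nolimits_a u(x^a)\gamma_a\quad\forall u\in\mc H.
\end{equation*}

\subsection{Relaxations}

\begin{definition}\label{def:relaxation}
A \emph{$k$-relaxation} of \emph{size} $s$ on $n$ nodes is a set $\mc L\subseteq\R^{n\times n}_+$ with two properties.
\begin{enumerate}[(i)]
\item $\mc L$ is a linear image of the intersection of $\mc S_+^s$ with an affine space.
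\item For every partition of $[n]$ into at most $k$ parts, $\mc L$ contains a \emph{witness}: a matrix $\matr W$ with $w_{ij}=0$ whenever $i$ and $j$ lie in different parts.
\end{enumerate}
It \emph{accepts} $G$ if $\la\matr W,\matr A_G\ra=0$ for some $\matr W\in\mc L$, and \emph{rejects} $G$ otherwise. A \emph{formulation} consists of a $k$-relaxation $\mc L_k$ for each $k\in[n]$, and its size is the largest of their sizes. It defines the bound
\begin{equation*}
\vartheta_{\mc L}(G)=\min\{k\mid\mc L_k\text{ accepts }G\}\leq\chi(G).
\end{equation*}
We let $s(n,g)$ be the least size of a formulation with $\chi(G)\leq g\,\vartheta_{\mc L}(G)$ for all graphs $G$ on $[n]$.
\end{definition}

Some independence of the graph is necessary, as otherwise one could write $\chi(G)$ into the program. Linear programs are the case of diagonal matrices.

\begin{example}
The binary matrix $\matr X$ of a partition has the entry $1$ on each block $C\times C$, and its projection matrix $\matr R$ has the entry $1/|C|$ there. They are witnesses in
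\begin{equation*}
\{\matr X\geq\matr 0\mid\diag(\matr X)=\vect e,\ k\matr X\succeq\vect e\vect e^\T\}\quad\text{and}\quad\{\matr R\geq\matr 0\mid\matr R\succeq\matr0,\ \matr R\vect e=\vect e,\ \tr(\matr R)\leq k\},
\end{equation*}
respectively. These formulations give the colouring bounds of Szegedy and Silvestri, rounded up. Adding triangle inequalities or moment matrices, as in the refinement $\hat\vartheta'$ of \cite{Silvestri}, again gives formulations.
\end{example}

At this level of generality, the two models are easily converted into each other.

\begin{lemma}\label{lem:convert}
For every $k$-relaxation of size $s$ there is one of size $s+n^2$ that accepts the same graphs and contains the binary matrix and the projection matrix of every partition into at most $k$ parts.
\end{lemma}
\begin{proof}
Fix a witness for each partition, and choose $\lambda>0$ so that all their entries are at most $1/(\lambda n)$. Take $\lambda\mc L+\R_+^{n\times n}$.
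\end{proof}

The upper bounds use standard arguments. The second one rests on the exactness of the moment relaxation for graphs with small stable sets, see \cite{Laurent,GL}.

\begin{lemma}\label{lem:upper}
Let $g,a,k\in[n]$.
\begin{enumerate}[(i)]
\item $s(n,g)\leq n^2\,3^{\lceil n/g\rceil+1}$, and linear programs suffice.
\item There is a $k$-relaxation of size at most $(n+1)^{2a}$, given by a moment matrix in binary variables, that only accepts graphs with $\chi(G)\leq n/a+k\ln n+1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Split $[n]$ into $g$ groups $P$ of size at most $\lceil n/g\rceil$. Partitions of $P$ into at most $k$ parts are described by chains $\emptyset=P_0\subseteq\dots\subseteq P_k=P$, which are paths in a network with at most $k3^{|P|}$ arcs. So the convex hull of their binary matrices is a linear image of a flow polytope. Let $\mc L_k$ consist of all $\matr W\geq\matr0$ whose submatrix on each group is entrywise at least some point of this hull. If $\mc L_k$ accepts $G$, then every group is $k$-colourable and $\chi(G)\leq gk$.

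(ii) Take all matrices $(k\,\pE[u_iu_j])_{i,j}$, where $\pE$ has level $2a$ on $\{0,1\}^n$ and $\pE u_i=1/k$ for all $i$. Choosing one of $k$ possibly empty parts at random gives a witness. Suppose that $G$ is accepted. Then $\pE$ vanishes on monomials of degree at most $2a$ that contain an edge. Let $P\subseteq[n]$ satisfy $\alpha(G[P])\leq a$. For stable $I\subseteq P$ put
\begin{equation*}
e_I=\sum_{I\subseteq J\subseteq P,\ J\text{ stable}}(-1)^{|J\setminus I|}\prod_{i\in J}u_i .
\end{equation*}
On stable subsets of $P$, this is the indicator of $I$. Hence all monomials of $e_I^2-e_I$ contain an edge, and $\pE e_I\geq0$. From $\sum_Ie_I=1$ and $\sum_I|I|e_I=\sum_{i\in P}u_i$ we get $|P|/k\leq\alpha(G[P])$. Thus every $P\subseteq[n]$ contains a stable set of size at least $\min(a,|P|/k)$. Removing such sets greedily gives the claim.
\end{proof}

For the lower bounds we use the usual factorization argument \cite{GPT,LRS}.

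\begin{lemma}\label{lem:dual}
Let $\mc L$ have size $s$, and let $x\mapsto\matr W(x)\in\mc L$ be a map on a finite set. There is a space of functions of dimension at most $(s+1)^2$ such that for every rejected graph $G$ and some $\epsilon>0$, the function $\la\matr W(x),\matr A_G\ra-\epsilon$ is a sum of squares from this space.
\end{lemma}
\begin{proof}
Choose preimages in $\mc S_+^s$ and impose a trace bound that all of them satisfy. With a slack variable, we get a compact feasible set in $\mc S^{s+1}_+$ containing preimages $\matr Y(x)$. On this set, $\la\matr W,\matr A_G\ra$ has a minimum $\epsilon>0$. Slater's condition holds in the smallest face of the cone containing the set. So duality gives $\matr Z\succeq\matr0$ with
$\la\matr W(x),\matr A_G\ra-\epsilon=\la\matr Z,\matr Y(x)\ra=\|\matr Z^{1/2}\matr Y(x)^{1/2}\|^2$.
Take the span of the entries of $\matr Y(x)^{1/2}$.
\end{proof}

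\section{Conditioning on a few variables}\label{sec:tools}

Consider a cube with $M$ disjoint \emph{zones} of $N\geq4$ variables each. A \emph{pointer} $y\in[N]^M$ picks one variable from each zone, and $x_y\in\{\pm1\}^M$ lists their values. After conditioning on $x_y$, a positive semidefinite function is close to a sum of squares of low degree.

\begin{lemma}\label{lem:gram}
Let $\matr B:\{\pm1\}^{MN}\to\mc S_+^r$. There are positive semidefinite block matrices $(\matr\Gamma^y_{T,T'})_{T,T'\subseteq[M]}$ with
\begin{equation*}
\E[\matr B\mid x_y=\zeta]=\sum_{T,T'}\zeta_T\zeta_{T'}\matr\Gamma^y_{T,T'}\qquad\text{and}\qquad\E_y\sum_{T,T'}N^{(|T|+|T'|)/2}\|\matr\Gamma^y_{T,T'}\|^2\leq\E\|\matr B\|^2.
\end{equation*}
\end{lemma}
\begin{proof}
We use induction on $M$, for all $r$ at once. The case $M=0$ is trivial. Fix the variables outside the first zone. Averaging over the first zone, let $\matr B_0=\E\matr B$ and $\matr B_i=\E[x_i\matr B]$. For $i\in[N]$ define symmetric matrices by $\matr P\pm\matr Q=(\matr B_0\pm\matr B_i)^{1/2}$. Then $\matr B_0=\matr P^2+\matr Q^2$ and $\matr B_i=\matr{PQ}+\matr{QP}$, and
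\begin{equation*}
\|\matr P^2\|\leq\|\matr B_0\|,\qquad\|\matr Q^2\|^2\leq\|\matr{PQ}\|^2\leq\tfrac12\|\matr B_i\|^2 .
\end{equation*}
The middle inequality holds because $-\matr P\preceq\matr Q\preceq\matr P$ gives $(\matr P^2)_{aa}\geq p_{aa}^2\geq q_{aa}^2$ in an eigenbasis of $\matr Q$. The last one holds because $\tr(\matr{PQPQ})\geq0$. Hence
\begin{equation*}
\matr C_i=\begin{pmatrix}\matr P\\ N^{1/4}\matr Q\end{pmatrix}\begin{pmatrix}\matr P\\ N^{1/4}\matr Q\end{pmatrix}^{\!\T}
\quad\text{satisfies}\quad
\|\matr C_i\|^2\leq\|\matr B_0\|^2+\bigl(\sqrt N+\tfrac N2\bigr)\|\matr B_i\|^2 .
\end{equation*}
As $N\geq4$, we get $\E_i\|\matr C_i\|^2\leq\|\matr B_0\|^2+\sum_i\|\matr B_i\|^2\leq\E\|\matr B\|^2$. Moreover $\matr B_0+\zeta_1\matr B_i=\matr E\matr C_i\matr E^\T$ with $\matr E=(\matr I,\ N^{-1/4}\zeta_1\matr I)$.

Now apply the induction hypothesis to $\matr C_i$, as a function of the other zones. Split each resulting block into four, and multiply the second block row and the second block column by $N^{-1/4}$. These are the rows and columns of the sets containing $1$, and both claims follow.
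\end{proof}

A small signed change of the measure makes the degree \emph{exactly} low.

\begin{lemma}\label{lem:degree}
Let $\mc W$ be a space of functions on the cube, which may have further variables outside the zones. For each integer $D\geq0$ there are functions $\nu_y$ such that $\zeta\mapsto\E[\nu_yu\mid x_y=\zeta]$ has degree at most $D$ for all $u\in\mc W$, and
\begin{equation*}
\E_y\|\nu_y-1\|_2^2\leq2^MN^{-D}\dim\mc W .
\end{equation*}
\end{lemma}
\begin{proof}
There are at most $2^MN^{M-D}$ monomials formed by fewer than $M-D$ variables from distinct zones. Let $\Pi$ be the orthogonal projection onto the span of their products with $\mc W$. Let $\psi_y$ be the product of the $M$ variables picked by $y$. These functions are orthonormal, so
$\sum_y\|\Pi\psi_y\|_2^2\leq\tr\Pi\leq2^MN^{M-D}\dim\mc W$.
Put $\nu_y=\psi_y(\psi_y-\Pi\psi_y)$, so that $\|\nu_y-1\|_2=\|\Pi\psi_y\|_2$. The coefficient of $\zeta_T$ in the conditional expectation is $\E[(\psi_y-\Pi\psi_y)\,u\,(x_y)_{[M]\setminus T}]$, which vanishes for $|T|>D$.
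\end{proof}

Finally, the mean of a polynomial of low degree can be computed outside any small set.

\begin{lemma}\label{lem:design}
Let $B\subseteq\{\pm1\}^M$ have density at most $9^{-D}/4$. There is a function $\mu$ that vanishes on $B$ and satisfies $\E|\mu|\leq2$ and $\E[\mu p]=\E p$ for all $p$ of degree at most $D$.
\end{lemma}
\begin{proof}
Bonami's inequality $\E p^4\leq9^D(\E p^2)^2$ \cite[Chapter 9]{ODonnell} and Cauchy--Schwarz give $\E[p^21_B]\leq\frac12\E p^2$. So the functional $p(1-1_B)\mapsto\E p$ is well defined and has norm at most $\sqrt2$. Let $\mu$ represent it within its domain.
\end{proof}

\section{Certificates with arbitrarily small margin}\label{sec:margin}

Let $x\in\{\pm1\}^{m\times L}$. A \emph{selection} $S$ picks one literal $\pm x_{ji}$ from each row $j\in[m]$, and $x_S\in\{\pm1\}^m$ lists the values of these literals.

\begin{theorem}\label{thm:lift}
For every $c\in(0,1]$ there is an $L$ such that the following holds for all large $m$. Let $f:\{\pm1\}^m\to\R$ be annihilated by a pseudo-expectation $\pE$ of level at least $cm$. Let $\mc V$ be a space of functions on $\{\pm1\}^{m\times L}$ such that for every selection $S$ and some $\epsilon_S>0$, the function $f(x_S)-\epsilon_S$ is a sum of squares from $\mc V$. Then $\dim\mc V\geq2^m$.
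\end{theorem}

We will write the certificates as polynomials in $x_S$ with coefficients from a small space, and measure these polynomials by $\pn{\cdot}$. The margin bounds most of these seminorms away from zero. On the other hand, most of them can be halved while the space gets smaller.

\subsection{Expansions}

Put $D=\lfloor cm/8\rfloor$ and $d=\lfloor D/100\rfloor$. Fix first $q$ and then $N$, depending only on $c$, such that $q^d\geq2^{10m}$ and $N^d\geq2^{10qm}$ for all large $m$. Let
\begin{equation*}
L=qN,\qquad M=(q-1)m,\qquad r=2^m,\qquad\Lambda=N^{2d},\qquad\theta=\Lambda^{-6}.
\end{equation*}
The estimates below use that $m$ is large and that
\begin{equation*}
(2q)^m\leq2^{qm}\leq\Lambda^{1/20},\qquad N^{-D}\leq\Lambda^{-50}.
\end{equation*}

Divide each row into $q$ zones of $N$ variables. The \emph{type} $\kappa\in[q]^m$ of a selection lists the zones that it uses. Choose a maximal set $\mc C\subseteq[q]^m$ whose members agree pairwise in fewer than $d$ places. A word agrees in at least $d$ places with at most $2^mq^{m-d}$ words, so $|\mc C|\geq2^{9m}$. From now on we only consider the set $\Sigma$ of selections with type in $\mc C$. For $\kappa\in\mc C$, a \emph{$\kappa$-fibre} is a subcube obtained by fixing all variables in the $m$ zones of $\kappa$. The other $M$ zones are \emph{free}.

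Suppose that $\dim\mc V<r$, and add the constants to $\mc V$. We first rescale the points of the cube.

\begin{lemma}\label{lem:flat}
There is a function $\omega$ with values in $[0,1]$ and $\E[1-\omega^2]\leq\Lambda^{-1/2}$ such that, on every fibre $F$,
\begin{equation}\label{eq:flat}
\max\nolimits_Fu^2\leq\Lambda\,\E_Fu^2\qquad\forall u\in\omega\mc V.
\end{equation}
\end{lemma}
\begin{proof}
Let $\vect\psi$ list a basis of $\mc V$, and let $\lambda>0$. Maximize $\E w$ over the functions $w$ with values in $[0,1]$ that satisfy
\begin{equation*}
w(x)\,\vect\psi(x)^\T\bigl(\lambda\matr I+\E_F[w\vect\psi\vect\psi^\T]\bigr)^{-1}\vect\psi(x)\leq\Lambda
\end{equation*}
for all fibres $F$ and all $x\in F$. Raising $w(x)$ cannot violate a constraint at another point. So if $w(x)<1$, some constraint at $x$ is tight. For each type, the left side has mean at most $r$. Hence $\E[1-w]\leq|\mc C|r/\Lambda\leq\Lambda^{-1/2}$.

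The constraints say that $w\vect\psi\vect\psi^\T\preceq\Lambda(\lambda\matr I+\E_F[w\vect\psi\vect\psi^\T])$ on $F$. Take a limit point $w$ for $\lambda\to0$ and put $\omega=\sqrt w$.
\end{proof}

Replace $\mc V$ by $\omega\mc V$, and let $\epsilon=\min_S\epsilon_S$. Factoring a Gram matrix shows that a sum of squares from $\mc V$ needs at most $r$ terms. So we have $\omega\in\mc V$ and vectors $\vect v_S\in\mc V^{r+1}$ with
\begin{equation}\label{eq:cert}
\|\vect v_S(x)\|^2=\omega(x)^2f(x_S),\qquad(\vect v_S)_1=\sqrt\epsilon\,\omega .
\end{equation}

\begin{definition}
An \emph{expansion} consists of a space of functions $\mc H\supseteq\mc V$ and, for each $S\in\Sigma$, a vector $\vect p_S(z,x)$ of polynomials of degree at most $2D$ in $z\in\{\pm1\}^m$ with coefficients in $\mc H$, such that
\begin{equation*}
\vect p_S(x_S,x)=\vect v_S(x)\qquad\forall x.
\end{equation*}
Its \emph{dimension} is $\dim\mc H$, and $\cost(S)=\max_x\pn{\vect p_S(\cdot,x)}$. We call the choice $\vect p_S(z,x)=\vect v_S(x)$ \emph{trivial}.
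\end{definition}

\begin{lemma}\label{lem:floor}
Let $\tau=\sqrt\epsilon/\Lambda^2$. In an expansion of dimension at most $\Lambda$, at least $9/10$ of all $S\in\Sigma$ have $\cost(S)>\tau$.
\end{lemma}
\begin{proof}
For each type, apply Lemma~\ref{lem:degree} to its $m$ zones and to the space $\omega\mc H$. By Markov's inequality, for $9/10$ of all $S$ we obtain $\nu$ with $\|\nu-1\|_2\leq\Lambda^{-10}$ such that $\Phi(u)(z)=\E[\nu u\mid x_S=z]$ has degree at most $D$ for $u\in\omega\mc H$. Let $p$ be the first entry of $\vect p_S$, and let $\vect\gamma$ be an interpolation basis of $\mc H$. By \eqref{eq:cert},
\begin{equation*}
\sqrt\epsilon\,\Phi(\omega^2)(z)=\sum\nolimits_ap(z,x^a)\,\Phi(\omega\gamma_a)(z).
\end{equation*}
We have $\|\Phi(\omega^2)-1\|_A\leq2^m(\Lambda^{-10}+\Lambda^{-1/2})\leq\frac12$ and $\pn{\Phi(\omega\gamma_a)}\leq\|\Phi(\omega\gamma_a)\|_A\leq2^{m+1}$. Applying $\pE$ gives $\sqrt\epsilon/2\leq2^{m+1}\Lambda\cost(S)$.
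\end{proof}

\subsection{Halving the cost}

\begin{lemma}\label{lem:halve}
Suppose that an expansion of dimension at most $\Lambda$ has $\cost(S)\leq\delta_S$ for all $S\in\Sigma$, where $\delta_S>0$. Then there is an expansion of dimension at most $\Lambda/10$ that has $\cost(S)\leq\delta_S/2$ for at least $9/10$ of all $S\in\Sigma$ and is trivial for the others.
\end{lemma}
\begin{proof}
\emph{Step 1: fibres.} Fix a $\kappa$-fibre $F$ and an interpolation basis $\vect\gamma$ of the restriction of $\mc H$ to $F$. On the free zones, apply Lemma~\ref{lem:gram} to $\vect\gamma\vect\gamma^\T$, which has norm at most $\Lambda$, and Lemma~\ref{lem:degree} to the span of its entries. Call a pointer $y$ \emph{suitable} for $F$ if the weighted sum in Lemma~\ref{lem:gram} is at most $4\Lambda^2$ and $\|\nu_y-1\|_2\leq\Lambda^{-10}$. By Markov's inequality, at least half of all pointers are suitable. For such a pointer let
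\begin{equation*}
\Phi(u)(\zeta)=\E_F[\nu_yu\mid x_y=\zeta],\qquad\matr M=\Phi(\vect\gamma\vect\gamma^\T).
\end{equation*}
Then $\deg\matr M\leq D$. The blocks $\matr\Gamma^y_{T,T'}$ with $|T|,|T'|\leq D$ define a $D$-sos matrix. In the norm $\|\cdot\|_A$, it is within $2^MN^{-D/4}\cdot2\Lambda$ of $\E_F[\vect\gamma\vect\gamma^\T\mid x_y=\zeta]$, by Cauchy--Schwarz over the other blocks. The latter matrix is within $2^M\Lambda^{-9}$ of $\matr M$. The two errors add up to less than $\theta$, so by \eqref{eq:absorb},
\begin{equation}\label{eq:sos}
\matr M+\theta\matr I\text{ is $2D$-sos.}
\end{equation}

By \eqref{eq:flat}, $\E_F[\nu_yu^2]\geq\frac12\E_Fu^2$ for $u\in\mc V$. So for each $x\in F$ there is $\eta_x\in\mc V$ with $\E_F[\nu_y\eta_xu]=u(x)$ for all $u\in\mc V$. We have $\max_F\eta_x^2\leq2\Lambda\,\E_F[\nu_y\eta_x^2]=2\Lambda\eta_x(x)$, and thus $|\eta_x|\leq2\Lambda$ on $F$. The linear map $\phi_{\kappa,x}(u)=\Phi(\eta_xu)$ satisfies
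\begin{equation}\label{eq:reproduce}
\deg\phi_{\kappa,x}(u)\leq D,\qquad\E_\zeta\,\phi_{\kappa,x}(u)(\zeta)=u(x)\qquad\forall u\in\mc V.
\end{equation}
If $\mc H$ vanishes on $F$, we regard all pointers as suitable and put $\phi_{\kappa,x}=0$.

\emph{Step 2: boxes.} A \emph{box} consists of one literal from each of the $qm$ zones. It contains exactly one selection of each type in $\mc C$. The vectors $\vect v_S/\delta_S$ of these selections lie in a space of dimension at most $r(r+1)$. For each box, fix a basis of maximal volume among them. If $S$ is not in this basis, then
\begin{equation}\label{eq:relation}
\vect v_S=\sum\nolimits_{S'}c_{S'}\vect v_{S'},\qquad\sum\nolimits_{S'}|c_{S'}|\,\delta_{S'}\leq r(r+1)\,\delta_S,
\end{equation}
where $S'\neq S$ runs over the members of $\Sigma$ in the box.

A selection $S$ is completed to a box by a pointer $y$ and signs $\sigma\in\{\pm1\}^M$ on its free zones. A random triple $(S,y,\sigma)$ is the same as a random box with a random type. So $S$ lies in the basis with probability at most $r(r+1)/|\mc C|\leq2^{-6m}$. Call $(S,y)$ \emph{bad} if this happens for more than a fraction $9^{-D}/4$ of all $\sigma$. At most a fraction $2^{-m}$ of all pairs is bad. For every other pair, Lemma~\ref{lem:design} provides a function $\mu_{S,y}$ supported on signs for which \eqref{eq:relation} holds.

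\emph{Step 3: lists.} For each type, draw a list of $2mN$ independent pointers. The probability that some fibre has no suitable pointer in the list of its type is at most $q^m2^{mN}2^{-2mN}=o(1)$. Call $S$ \emph{good} if it forms no bad pair with a pointer in the list of its type. The expected fraction of other selections is at most $2mN2^{-m}=o(1)$. So we can fix lists such that every fibre has a suitable pointer and $9/10$ of all $S$ are good. In Step 1 we always use the first suitable pointer of the list.

\emph{Step 4: the new expansion.} Let $S$ be good and of type $\kappa$. Given $x$, let $y$ be the pointer used for the $\kappa$-fibre of $x$. For $S'\neq S$ in the box $(S,y,\sigma)$, let $J$ be the set of rows in which $S$ and $S'$ agree, so that $|J|<d$, and put
\begin{equation*}
\pi_{S'}(z,x)=\prod_{j\in J}\frac{1+z_j(x_S)_j}2 .
\end{equation*}
Let $\sigma z\in\{\pm1\}^M$ arise from $\sigma$ by multiplying the entries in row $j$ by $z_j$. With the coefficients \eqref{eq:relation} of the box $(S,y,\sigma)$, define
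\begin{equation}\label{eq:new}
\vect p^+_S(z,x)=\E_\sigma\Bigl[\mu_{S,y}(\sigma)\sum\nolimits_{S'}c_{S'}\,\pi_{S'}(z,x)\,\phi_{\kappa,x}(\vect v_{S'})(\sigma z)\Bigr].
\end{equation}
Its degree in $z$ is at most $D+d$. At $z=x_S$ all $\pi_{S'}$ equal $1$, so the inner sum is $\phi_{\kappa,x}(\vect v_S)(\sigma z)$. This has degree at most $D$ in $\sigma$. Hence Lemma~\ref{lem:design} and \eqref{eq:reproduce} give $\vect p_S^+(x_S,x)=\vect v_S(x)$.

As functions of $x$, the coefficients of \eqref{eq:new} are linear combinations of products of three factors:
\begin{itemize}
\item the indicator that the $\kappa$-fibre of $x$ uses a given pointer of the list,
\item a monomial in fewer than $d$ variables from distinct rows,
\item one of the at most $2^M$ coefficients of $\phi_{\kappa,x}(u)$, for $u$ in a fixed basis of $\mc V$.
\end{itemize}
Summing over all types and adding $\mc V$, the new dimension is at most
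\begin{equation*}
r+q^m\cdot2mN\cdot2^m(qN)^d\cdot2^Mr\;\leq\;2^{5qm}N^d\;\leq\;\Lambda/10 .
\end{equation*}

\emph{Step 5: the new cost.} Fix $x$, $\sigma$ and $S'$ in \eqref{eq:new}, and let $F$ be the $\kappa$-fibre of $x$. Write $\pi=\pi_{S'}(\cdot,x)$, and regard $\matr M$ as a function of $z$ through $\zeta=\sigma z$. On $F$ we have $\eta_x=\vect\gamma^\T\vect b$ with $\|\vect b\|^2\leq4\Lambda^3$. We also have $\vect p_{S'}(z,\cdot)=\matr P(z)\vect\gamma$, where $\matr P$ has the columns $\vect p_{S'}(z,x^a)$. Let $\matr N=\pi\matr P$. Since $\pi$ is $0/1$-valued,
\begin{equation*}
\pn{\matr N}^2=\pn{\matr P}^2-\pn{(1-\pi)\matr P}^2\leq\Lambda\delta_{S'}^2 .
\end{equation*}
If $\pi(z)=1$, then every $x'\in F$ with $x'_y=\sigma z$ has $x'_{S'}=z$, and so $\vect v_{S'}(x')=\matr P(z)\vect\gamma(x')$. With \eqref{eq:cert} this gives the identities
\begin{equation*}
\pi\,\phi_{\kappa,x}(\vect v_{S'})(\sigma z)=\matr N\matr M\vect b,\qquad\tr(\matr N\matr M\matr N^\T)=f\,\pi\,\Phi(\omega^2)(\sigma z).
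\end{equation*}
As $\deg\Phi(\omega^2)\leq D$ and $\pE$ annihilates $f$, we conclude that $\pE\tr(\matr N\matr M\matr N^\T)=0$.

Let $\matr M'=\matr M+\theta\matr I$. By \eqref{eq:sos}, the form $[\matr A,\matr B]=\pE\tr(\matr A\matr M'\matr B^\T)$ is positive semidefinite on matrices of degree at most $4D$. We have just shown that $[\matr N,\matr N]\leq\theta\Lambda\delta_{S'}^2$. Furthermore,
\begin{equation*}
\|\vect b^\T\matr M'\vect b\|_A\leq\|\Phi(\eta_x^2)\|_A+\theta\|\vect b\|^2\leq2^M\cdot8\Lambda^2+1\leq\Lambda^3 .
\end{equation*}
The vector $\vect h=\matr N\matr M'\vect b$ has degree at most $4D$. So Cauchy--Schwarz and \eqref{eq:multiplier} yield
\begin{equation*}
\pn{\vect h}^4=[\matr N,\vect h\vect b^\T]^2\leq[\matr N,\matr N]\cdot\pE\bigl[\|\vect h\|^2\,\vect b^\T\matr M'\vect b\bigr]\leq\theta\Lambda^4\delta_{S'}^2\,\pn{\vect h}^2 .
\end{equation*}
Thus $\pn{\vect h}\leq\delta_{S'}/\Lambda$, and $\pn{\matr N\matr M\vect b}\leq\pn{\vect h}+\theta\|\vect b\|\,\pn{\matr N}\leq2\delta_{S'}/\Lambda$. Inserting this into \eqref{eq:new} and using \eqref{eq:relation}, the new cost is at most $4r(r+1)\delta_S/\Lambda\leq\delta_S/2$.
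\end{proof}

\subsection{A vote among expansions}\label{sec:vote}

We cannot simply iterate Lemma~\ref{lem:halve}, because each round loses some selections and the number of rounds depends on $\epsilon$. Instead, we find an expansion that no smaller one improves for a large majority.

\begin{proof}[Proof of Theorem~\ref{thm:lift}]
Choose $I\geq0$ such that all trivial costs are at most $2^I\tau$. Let $\mc X$ be the set of all $\vect\delta\in\{\tau,2\tau,4\tau,\ldots,2^I\tau\}^\Sigma$ that bound the costs of some expansion of dimension at most $\Lambda/10$ from above. This set is finite and non-empty.

The zero-sum game on $\mc X$ with payoff $\Pr_S[\delta'_S<\delta_S]-\Pr_S[\delta'_S>\delta_S]$ is symmetric and has value $0$. So there is a random $\vect\delta\in\mc X$, independent of $S$, with
\begin{equation*}
\Pr\nolimits_{S,\vect\delta}[\delta'_S<\delta_S]\leq\tfrac12\qquad\forall\vect\delta'\in\mc X.
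\end{equation*}
Let $t_S$ be the least value with $\Pr_{\vect\delta}[\delta_S\leq t_S]\geq\frac14$. Then $\Pr_{\vect\delta}[\delta_S\geq t_S]\geq\frac34$, and therefore
\begin{equation}\label{eq:vote}
\Pr\nolimits_S[\delta'_S<t_S]\leq\tfrac23\qquad\forall\vect\delta'\in\mc X .
\end{equation}
Let $\vect\delta^*$ be the entrywise minimum of ten independent copies of $\vect\delta$. Since $(3/4)^{10}<0.06$, we can fix them so that $\Pr_S[\delta_S^*>t_S]<0.06$. Add the ten spaces and use the cheapest polynomial for each $S$. This gives an expansion of dimension at most $\Lambda$ with costs at most $\vect\delta^*$.

By Lemma~\ref{lem:floor}, $\delta_S^*\geq2\tau$ for $9/10$ of all $S$. So Lemma~\ref{lem:halve} yields $\vect\delta'\in\mc X$ with $\delta'_S<\delta_S^*$ for $8/10$ of all $S$. Then $\Pr_S[\delta'_S<t_S]>0.74$, which contradicts \eqref{eq:vote}.
\end{proof}

\section{Graphs with small stable sets}\label{sec:graphs}

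Fix an integer $b\geq3$, and let $w=4b^2+8$ and $Q=2^w$. All constants in this section may depend on $b$. We identify $\{\pm1\}$ with $\F_2$, and $\F_2^w$ with the field $\F_Q$.

\subsection{A constraint system}

Group $m=wQm_1$ bits into \emph{symbols} $z_j\in\F_Q$ with $j\in\F_Q\times[m_1]$. A \emph{constraint} $e$ has, for each position $\xi\in\F_Q$, a symbol $j(e,\xi)\in\{\xi\}\times[m_1]$ and a shift $a(e,\xi)\in\F_Q$. It requires the word $(z_{j(e,\xi)}+a(e,\xi))_\xi$ to be a \emph{line}, that is, of the form $(\lambda_0+\lambda_1\xi)_\xi$. Let $f_e$ be the indicator that $e$ is violated, and let $f=\sum_ef_e$. An \emph{incidence} is a pair $(e,j)$ such that $j$ occurs in $e$.

\begin{lemma}\label{lem:csp}
There is $c\in(0,1]$ such that for all large $m_1$, some system of $Q^3m_1$ constraints has the following properties.
\begin{enumerate}[(i)]
\item For every assignment $z$ and every choice of assignments $z^e$ satisfying $e$, at most a fraction $3Q^{-1/2}$ of all incidences has $z^e_j=z_j$.
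\item A pseudo-expectation of level at least $cm$ annihilates $f$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose all symbols and shifts independently at random. For fixed $z$, the words are independent and uniform. A uniform word agrees with some line in $\sqrt Q$ or more positions with probability at most $Q^2/(\sqrt Q)!\leq Q^{-1/2}$. So its best relative agreement has mean at most $2Q^{-1/2}$. By Hoeffding's inequality, (i) fails with probability at most $Q^{Qm_1}\exp(-2Q^2m_1)=o(1)$.

Given $l\leq m_1$ constraints, more than $5l/4$ of their positions repeat an earlier symbol with probability at most $2^{Ql}(l/m_1)^{5l/4}$. Summing over all sets of size $l\leq c_0m_1$ gives at most $\sum_l\bigl(3Q^32^Q(l/m_1)^{1/4}\bigr)^l\leq\frac13$ for a small constant $c_0>0$. So we can fix a system with (i) in which any $l\leq c_0m_1$ constraints have at most $5l/2$ positions whose symbol is shared among them.

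A \emph{check} of $e$ is an $\F_2$-linear form on its word that vanishes on all lines. It gives a parity equation for $z$. Any two entries of a random line are independent and uniform, so a non-zero check involves at least three positions. A \emph{derivation} assigns a check to each constraint, and its \emph{length} is the number of non-zero checks. Adding the equations gives an equation $z_T=\pm1$, and
\begin{equation}\label{eq:expansion}
\text{a derivation of length }l\leq c_0m_1\text{ has }|T|\geq3l-5l/2=l/2 .
\end{equation}

Let $\ell=\lfloor c_0m_1/8\rfloor$. Call $T$ with $|T|\leq2\ell$ \emph{derivable} if it has a derivation of length at most $4\ell$. By \eqref{eq:expansion} this derivation is unique, and we let $\pE z_T$ be its sign. For the other $T$ with $|T|\leq2\ell$, put $\pE z_T=0$. Again by \eqref{eq:expansion}, if $T,T'$ are derivable and $|T\triangle T'|\leq2\ell$, then $T\triangle T'$ is derivable and the signs multiply. So the moment matrix of level $\ell$ is block diagonal, with positive semidefinite blocks of rank one. Finally, $1-f_e$ is the average of the signed characters given by the checks of $e$, and each of them has pseudo-expectation $1$. Hence $\pE f_e=0$, which proves (ii).
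\end{proof}

\subsection{A common node set}

Take the row length $L$ that Theorem~\ref{thm:lift} provides for this $c$, and let $x\in\F_2^{m\times L}$. We write $x[j]$ for the variables in the rows of a symbol $j$, and $x[e]$ for those of all symbols of $e$. A \emph{node} is a tuple
\begin{equation*}
u=(j;\ p_1,\ldots,p_b;\ e_1,\ldots,e_b;\ h_1,\ldots,h_b).
\end{equation*}
Here the $e_i$ are constraints containing $j$, each $p_l$ is an affine $\F_2$-valued function of $x[j]$, and each $h_i$ is such a function of $x[e_i]$. We put a probability measure on the set $U$ of nodes. Take $j$ from a uniform incidence, then the $e_i$ independently and uniformly, and then all functions independently and uniformly. Every $x$ colours $U$ with $4^b$ colours by
\begin{equation*}
c_x(u)=\bigl(p_1(x),\ldots,p_b(x),h_1(x),\ldots,h_b(x)\bigr).
\end{equation*}

The selection enters only through the edges. Given $S$, let $\Omega_e$ be the set of values of $x[e]$ with $f_e(x_S)=0$. This is a non-empty affine space over $\F_2$. In the graph $H_S$, two nodes $u,u'$ are adjacent if for some $i,l\in[b]$ we have $e_i=e_i'=e$ and
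\begin{equation*}
(h_i+p_l)+(h_i'+p_l')=1\quad\text{on }\Omega_e .
\end{equation*}
There are no loops. For such an edge,
\begin{equation}\label{eq:edge}
c_x(u)=c_x(u')\quad\Rightarrow\quad f_e(x_S)=1 .
\end{equation}
The point of the construction is that the measure in the next lemma does not depend on $L$.

\begin{lemma}\label{lem:containers}
There are a constant $C\geq1$ and at most $2^{Cm}$ subsets of $U$, each of measure at most $2^{1-b^2}$, such that every stable set of every graph $H_S$ lies in one of them.
\end{lemma}
\begin{proof}
Let $I$ be stable in $H_S$, and fix $i,l,e$. Consider the restrictions to $\Omega_e$ of the functions $h_i+p_l$, over all nodes of $I$ with $e_i=e$. No two of them sum to $1$. So there is a $\pm1$-valued table $F_{ile}$ on the affine functions of $x[e]$ that depends only on the restriction to $\Omega_e$, satisfies $F_{ile}(h+1)=-F_{ile}(h)$, and equals $1$ on these functions. Thus $I$ is contained in
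\begin{equation*}
I^+=\{u\mid F_{ile_i}(h_i+p_l)=1\ \ \forall i,l\in[b]\}.
\end{equation*}
There are $O(m)$ tables of constant size, so only $2^{O(m)}$ sets $I^+$ occur. The measure of $I^+$ is
\begin{equation*}
2^{-b^2}\sum_{P\subseteq[b]^2}\rho_P,\qquad\text{where}\quad\rho_P=\E_u\prod_{(i,l)\in P}F_{ile_i}(h_i+p_l).
\end{equation*}
It suffices to show $|\rho_P|\leq2^{-b^2}$ for $P\neq\emptyset$. After renumbering, assume $(1,1)\in P$, and write $e,h,p,F_e$ for $e_1,h_1,p_1,F_{11e}$.

On the group of affine functions on $\Omega_e$, the characters that change sign under $h\mapsto h+1$ are the maps $h\mapsto(-1)^{h(a)}$ with $a\in\Omega_e$. Hence
\begin{equation*}
F_e(h)=\sum_{a\in\Omega_e}\hat F_e(a)(-1)^{h(a)},\qquad\sum_{a\in\Omega_e}\hat F_e(a)^2=1 .
\end{equation*}
Condition on $j$ and on all $p_l,e_i,h_i$ with indices other than $1$. The product becomes $F_e(h+p)A_e(h)B(p)$ with $\pm1$-valued functions $A_e$ and $B$, and $B$ does not depend on $e$. Put $\hat A_e(a)=\E_h[A_e(h)(-1)^{h(a)}]$, and define $\hat B$ likewise. For both, the squares sum to at most $1$. So
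\begin{equation*}
\bigl(\E_{h,p}F_e(h+p)A_e(h)B(p)\bigr)^2=\Bigl(\sum_{a\in\Omega_e}\hat F_e(a)\hat A_e(a)\hat B(a[j])\Bigr)^2\leq\sum_{a\in\Omega_e}\hat F_e(a)^2\hat B(a[j])^2 .
\end{equation*}

Now draw $a^e\in\Omega_e$ for each $e$, with probabilities $\hat F_e^2$. Independently, for each symbol $j$ that occurs, draw the conditioned data given $j$, and then a value of $x[j]$ with probabilities at least $\hat B^2$. By Jensen's inequality, $\rho_P^2$ is at most the expected fraction of incidences with $a^e[j]=x[j]$. Reading off the literals of $S$ turns $x$ and the $a^e$ into assignments as in Lemma~\ref{lem:csp}(i). Hence $\rho_P^2\leq3Q^{-1/2}\leq4^{-b^2}$.
\end{proof}

\section{The size of relaxations}\label{sec:size}

\begin{theorem}\label{thm:lower}
Let $b\geq3$ be an integer and $K=2^{b^2-1}$. There are $c_b,C_b>0$ such that the following holds for all integers $t\geq1$ and $n\geq2$ with $n/(tK^t)\geq C_b\ln n$. Every $4^{bt}$-relaxation on $n$ nodes of size at most $2^{c_bn/(tK^t)}$ accepts a graph $G$ with
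\begin{equation*}
\chi(G)\geq n/\alpha(G)\geq K^t/6 .
\end{equation*}
\end{theorem}
\begin{proof}
Let $m$ be the largest multiple of $wQ$ with $Cmt\leq n/K^t$, where $C$ is from Lemma~\ref{lem:containers}. For large $C_b$, we have $m=\Theta(n/(tK^t))$, and $m$ exceeds any prescribed multiple of $\ln n$.

Give each $v\in[n]$ an independent label in $U^t$, drawn from the product measure. A product of $t$ sets from Lemma~\ref{lem:containers} has measure at most $K^{-t}$. By Chernoff's bound, it contains $6n/K^t$ or more labels with probability at most $2^{-6n/K^t}$. There are at most $2^{Cmt}$ such products, so we can fix labels for which this never happens.

In the graph $G_S$ on $[n]$, join two nodes if their labels are adjacent in $H_S$ in at least one coordinate. The labels of a stable set lie in a product of stable sets. Hence $\alpha(G_S)\leq6n/K^t$ for every selection $S$.

Suppose that a relaxation of size $s$ rejects all $G_S$. For each $x$, applying $c_x$ to the coordinates of the labels partitions $[n]$ into at most $4^{bt}$ parts. Let $\matr W(x)$ be a witness of this partition, and let $\lambda>0$ bound the entries of all these witnesses. By \eqref{eq:edge}, every edge $vv'$ of $G_S$ has a constraint $e$ with
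\begin{equation}\label{eq:local}
\lambda f_e(x_S)-w_{vv'}(x)\geq0\qquad\forall x .
\end{equation}
Therefore $n^2\lambda f(x_S)-\la\matr W(x),\matr A_{G_S}\ra$ is a non-negative combination of functions \eqref{eq:local} and functions $f_e(x_S)$. Each $f_e(x_S)$ depends on a constant number of literals of $S$. So as $S$ varies, only $O(mn^2)$ such functions occur.

Add their square roots to the space from Lemma~\ref{lem:dual}. Then for every $S$, some function $f(x_S)-\epsilon_S$ with $\epsilon_S>0$ is a sum of squares from the enlarged space. Theorem~\ref{thm:lift} gives $(s+1)^2+O(mn^2)\geq2^m$. For large $C_b$ this implies $s\geq2^{m/3}$, which is a contradiction for small $c_b$.
\end{proof}

We can now state the trade-off between size and accuracy.

\begin{theorem}\label{thm:main}
For every $\varepsilon\in(0,1)$ there is $c>0$ such that for all large $n$ and all $1\leq g\leq n^{1-\varepsilon}$,
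\begin{equation*}
2^{cn/g^{1+\varepsilon}}\;\leq\;s(n,g)\;\leq\;n^2\,3^{2n/g+2}.
\end{equation*}
\end{theorem}
\begin{proof}
The upper bound is Lemma~\ref{lem:upper}(i) for $\lfloor g\rfloor$. For the lower bound, choose $b$ so large that $\rho=K/4^b=2^{b^2-2b-1}$ satisfies $2K\leq\rho^{1+\varepsilon}$. Let $t$ be minimal with $\rho^t>6g$. Then
\begin{equation*}
tK^t\leq(2K)^t\leq(6\rho g)^{1+\varepsilon},
\end{equation*}
so $n/(tK^t)=\Omega(n/g^{1+\varepsilon})$. Since $n/g^{1+\varepsilon}\geq n^{\varepsilon^2}$, Theorem~\ref{thm:lower} applies with $k=4^{bt}\leq n$. For small $c$, a formulation of size below $2^{cn/g^{1+\varepsilon}}$ thus has $\vartheta_{\mc L}(G)\leq k$ on a graph with $\chi(G)\geq K^t/6>gk$.
\end{proof}

\begin{corollary}
For every $\varepsilon\in(0,1)$ there is $\delta>0$ such that for all large $n$, every formulation on $n$ nodes of size at most $2^{n^\delta}$ admits a graph with $\chi(G)>n^{1-\varepsilon}$ and $\vartheta_{\mc L}(G)<n^{\varepsilon}$.
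\end{corollary}
\begin{proof}
Take $g=n^{1-\varepsilon}$ and $\delta=\varepsilon^2/2$, and use $1\leq\vartheta_{\mc L}(G)\leq\chi(G)\leq n$.
\end{proof}

When both numbers of colours are prescribed, only logarithmic factors in the exponent remain open.

\begin{theorem}\label{thm:two}
Fix $0<\beta<\gamma<1$. Let $s$ be the least size of a $\lfloor n^\beta\rfloor$-relaxation on $n$ nodes that rejects all graphs with $\chi(G)\geq n^\gamma$. Then, as $n\to\infty$,
\begin{equation*}
2^{\Omega(n^{1-\gamma}/\log n)}\;\leq\;s\;\leq\;2^{O(n^{1-\gamma}\log n)},
\end{equation*}
and the upper bound is attained by a moment relaxation in binary variables.
\end{theorem}
\begin{proof}
For the upper bound, use Lemma~\ref{lem:upper}(ii) with $a=\lceil2n^{1-\gamma}\rceil$. For the lower bound, choose $b$ with $4^b\leq K^\beta$, and let $t$ be minimal with $K^t\geq6n^\gamma$. Then $tK^t=O(n^\gamma\log n)$, and $4^{bt}\leq n^\beta$ for large $n$. So the relaxation is also a $4^{bt}$-relaxation, and Theorem~\ref{thm:lower} applies.
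\end{proof}

\section{Conclusion}

For graph-independent relaxations, binary entries and binary eigenvalues are equally strong models of colouring. They can be converted into each other with $n^2$ additional inequalities. In either model, and for fixed $\gamma\in(0,1)$, the least size that guarantees a factor $n^\gamma$ is $2^{n^{1-\gamma+o(1)}}$. Splitting the nodes into groups and colouring each group exactly already achieves this exponent, so no further model in the sense of Definition~\ref{def:relaxation} can improve it.

The results concern the worst case, the hard graphs come from a random construction, and the constants are very large. They do not cover relaxations that are adapted to the graph beyond its zero pattern, such as cutting planes drawn from a family without a small description. It remains open whether the same lower bounds hold for vertex-transitive graphs, and how large the chromatic number of a graph accepted by the best $3$-relaxation of polynomial size can be.

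\begin{thebibliography}{99}
\small
\bibitem{BCLNN} N.~Bansal, P.~Chalermsook, B.~Laekhanukit, D.~Nanongkai and J.~Nederlof. New tools and connections for exponential-time approximation. \emph{Algorithmica} 81, 2019.
\bibitem{BS} P.~Berman and G.~Schnitger. On the complexity of approximating the independent set problem. \emph{Inform. Comput.} 96, 1992.
\bibitem{CLN} P.~Chalermsook, B.~Laekhanukit and D.~Nanongkai. Independent set, induced matching, and pricing: connections and tight (subexponential time) approximation hardnesses. \emph{FOCS}, 2013.
\bibitem{Cohen} M.~B.~Cohen, Y.~T.~Lee, C.~Musco, C.~Musco, R.~Peng and A.~Sidford. Uniform sampling for matrix approximation. \emph{ITCS}, 2015.
\bibitem{CH} G.~Coutinho and L.~Higino. A lifted entropy splitting lemma and applications. arXiv:2610.40145, 2026.
\bibitem{BI} \emph{Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence.} arXiv:2612.35578, 2026.
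\bibitem{Feige} U.~Feige. Randomized graph products, chromatic numbers, and the Lov\'asz $\vartheta$-function. \emph{Combinatorica} 17, 1997.
\bibitem{FK} U.~Feige and J.~Kilian. Zero knowledge and the chromatic number. \emph{J. Comput. System Sci.} 57, 1998.
\bibitem{GPT} J.~Gouveia, P.~A.~Parrilo and R.~R.~Thomas. Lifts of convex sets and cone factorizations. \emph{Math. Oper. Res.} 38, 2013.
\bibitem{Grigoriev} D.~Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. \emph{Theoret. Comput. Sci.} 259, 2001.
\bibitem{GL} N.~Gvozdenovi\'c and M.~Laurent. The operator $\Psi$ for the chromatic number of a graph. \emph{SIAM J. Optim.} 19, 2008.
\bibitem{HW} J.~H{\aa}stad and A.~Wigderson. Simple analysis of graph tests for linearity and PCP. \emph{Random Structures Algorithms} 22, 2003.
\bibitem{Hrubes} P.~Hrube\v{s}. On $\epsilon$-sensitive monotone computations. \emph{Comput. Complexity} 29, 2020.
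\bibitem{JMW} Z.~Jiang, K.~Munagala and K.~Wang. Approximately stable committee selection. \emph{STOC}, 2020.
\bibitem{Khot} S.~Khot. Improved inapproximability results for MaxClique, chromatic number and approximate graph coloring. \emph{FOCS}, 2001.
\bibitem{KL} P.~K.~Kothari and A.~D.~Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.
\bibitem{Laurent} M.~Laurent. A comparison of the Sherali--Adams, Lov\'asz--Schrijver, and Lasserre relaxations for 0--1 programming. \emph{Math. Oper. Res.} 28, 2003.
\bibitem{LRS} J.~R.~Lee, P.~Raghavendra and D.~Steurer. Lower bounds on the size of semidefinite programming relaxations. \emph{STOC}, 2015.
\bibitem{Lovasz} L.~Lov\'asz. On the Shannon capacity of a graph. \emph{IEEE Trans. Inform. Theory} 25, 1979.
\bibitem{ODonnell} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
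\bibitem{OP} M.~de Oliveira Oliveira and P.~Pudl\'ak. Representations of monotone Boolean functions by linear programs. \emph{ACM Trans. Comput. Theory} 11, 2019.
\bibitem{OpenAI} OpenAI. Exponential PSD rank of positively shifted matching matrices. Preprint, \texttt{github.com/openai/math}, 2026.
\bibitem{PR} T.~Pitassi and R.~Robere. Lifting Nullstellensatz to monotone span programs over any field. \emph{STOC}, 2018.
\bibitem{ST} A.~Samorodnitsky and L.~Trevisan. A PCP characterization of NP with optimal amortized query complexity. \emph{STOC}, 2000.
\bibitem{Schoenebeck} G.~Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. \emph{FOCS}, 2008.
\bibitem{Sheshadri} K.~Sheshadri. Exponential lower bounds for DAG-like Lov\'asz--Schrijver proofs with squares. arXiv:2607.23471, 2026.
\bibitem{Silvestri} F.~Silvestri. A variant of the Lov\'asz-Theta number based on projection matrices. arXiv preprint, August 2017.
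\bibitem{Szegedy} M.~Szegedy. A note on the $\vartheta$ number of Lov\'asz and the generalized Delsarte bound. \emph{FOCS}, 1994.
\bibitem{Tulsiani} M.~Tulsiani. CSP gaps and reductions in the Lasserre hierarchy. \emph{STOC}, 2009.
\bibitem{Zuckerman} D.~Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. \emph{Theory Comput.} 3, 2007.
\end{thebibliography}

\end{document}
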